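# Stochastic $L^\natural$-convex Function Minimization with Nearly $d^2N$ Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing an $L^\natural$-convex function on $\{1,\dots,N\}^d$ from evaluations with sub-Gaussian noise of level $\sigma$. At fixed confidence, the truncated subgradient method of Zhang, Zheng and Lavaei finds an $\epsilon$-optimal point with about $d^3N^2(\sigma^2+L^2)/\epsilon^2$ evaluations, where $L$ is the Lipschitz constant. We reduce this to $d^2N(\sigma^2/\epsilon^2+L/\epsilon)$, up to logarithmic factors. If the sub-optimality gap $c$ is known, the same algorithm finds the minimizer with about $d^2(\sigma^2/c^2+L/c)$ evaluations, and $N$ enters only through logarithms. We prove that the term $d^2\sigma^2/c^2$ is necessary up to logarithmic factors. The algorithm builds its perturbations from its own trajectory, and a Gaussian comparison inequality shows that these perturbations cause little bias.

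## 1 Introduction

Many staffing, inventory and allocation problems have integer decisions and an objective that can only be simulated. The objective is often $L^\natural$-convex (Murota, 2003), a property that extends submodularity from $\{1,2\}^d$ to the grid $\{1,\dots,N\}^d$. Zhang et al. (2021) gave the first polynomial algorithms with high-probability guarantees for this problem. Treating $\sigma$ as a constant, their Theorem 3 states that

$$O\left[\frac{d^2N^2}{\epsilon^2}\log\frac1\delta+\frac{d^3N^2}{\epsilon^2}\log\frac{d^2N}{\epsilon^3}+\frac{d^3N^2L^2}{\epsilon^2}\right]$$

evaluations give an $\epsilon$-optimal point with probability $1-\delta$. The cubic terms dominate unless $\delta$ is exponentially small in $d$.

We make two contributions. The first is an algorithm that uses

$$\tilde O\left[d^2N\left(\frac{\sigma^2}{\epsilon^2}+\frac L\epsilon\right)\log\frac2\delta\right]$$

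evaluations for every $\delta\in(0,1)$. There is no cubic term, the dependence on $N$ is linear, and $L^2/\epsilon^2$ becomes $L/\epsilon$. The factor $N$ disappears when the sub-optimality gap is known.

The second is a lower bound for instances with a known gap. Together, the two results determine the complexity of that case, up to logarithmic factors, at fixed confidence and when the noise term dominates. Table 1 compares the bounds.

Without a gap, a factor $N$ remains between our upper and lower bounds, and general convex methods can be better on very wide grids. The logarithmic factors are also large. For small $N$ and $\delta\to0$, the bound of Zhang et al. (2021) can therefore still be the smaller one.

Table 1: Number of evaluations for $\sigma=1$ and fixed $\delta$, without logarithmic factors. The second row applies a general convex method to the Lovász extension, with $G^2$ bounding the second moment of an evaluation.

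| | Unknown gap | Known gap $c$ |
|---|---|---|
| Zhang et al. (2021), Theorems 3 and 10 | $d^3N^2(1+L^2)/\epsilon^2$ | $d^3(1+L^2)/c^2$ |
| Obozov et al. (2026) | $d^{2+1/\sqrt2}G^2/\epsilon^2$ | $d^{2+1/\sqrt2}G^2/c^2$ |
| **Upper bound (Corollary 1)** | $d^2N(1/\epsilon^2+L/\epsilon)$ | $d^2(1/c^2+L/c)$ |
| **Lower bound (Theorem 3)** | $d^2/\epsilon^2$ | $d^2/c^2$ |

### 1.1 Notation

Let $[N]:=\{1,\dots,N\}$, $V:=\{0,1,\dots,d\}$ and $n:=d+1$. For a vector $x\in\mathbb R^V$ we write $x_{ik}:=x_i-x_k$. Floors and ceilings act coordinatewise, and $\mathbf 1$ is the all-ones vector. The symbols $C,C_0,C_1$ denote absolute constants. The notation $\tilde O$ hides a fixed power of $\log(2+dNL/\epsilon)$ and nothing that depends on $\delta$.

## 2 Problem Formulation

Let $\mathcal X:=[N]^d$ with $N\ge2$. The problem is

$$f^*:=\min_{x\in\mathcal X}f(x),\qquad f(x):=\mathbb E[F(x,\xi_x)].$$

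An evaluation at $x$ returns an independent copy of $F(x,\xi_x)$.

**Assumption 1.** The function $f$ is $L^\natural$-convex: $f(x)+f(y)\ge f(\lceil (x+y)/2\rceil)+f(\lfloor (x+y)/2\rfloor)$ for all $x,y\in\mathcal X$.

**Assumption 2.** For a known $\sigma$, we have $\mathbb E\,e^{\lambda(F(x,\xi_x)-f(x))}\le e^{\lambda^2\sigma^2/2}$ for all $x$ and $\lambda$.

**Assumption 3.** For a known $L$, we have $|f(x)-f(y)|\le L\|x-y\|_\infty$ for all $x,y\in\mathcal X$.

An algorithm is *$(\epsilon,\delta)$-PAC* if its output $\hat x$ satisfies $\mathbb P[f(\hat x)-f^*\ge\epsilon]\le\delta$ on every admissible instance. Its *computational complexity* is its worst-case expected number of evaluations. Unless stated otherwise we take $\epsilon\le L$, which can be arranged by increasing $L$.

One further parameter lets us treat both columns of Table 1 together.

**Assumption 4.** A number $D\ge1$ is known such that, for every $x\in\mathcal X$, some minimizer $x^*$ satisfies
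$$\|x-x^*\|_\infty\le D\left(1+\frac{f(x)-f^*}{\epsilon}\right).$$

This assumption always holds with $D=N$.

We put $\ell:=\lceil C_0\log(2dNL/\epsilon)\rceil$ with $C_0$ sufficiently large. Then $\ell\ge4\log_2n+4$, and $e^{\ell}$ exceeds each of the finitely many fixed polynomials in $dNL\ell/\epsilon$ that occur in the proofs.

## 3 Subgradient Algorithm with Adaptive Perturbations

Perturbing all coordinates at once lets a single evaluation carry information about the whole subgradient. The difficulty is that the objective may rise steeply when two coordinates are moved apart. We therefore perturb each difference $x_i-x_k$ only in proportion to how much it has already varied along the trajectory.

### 3.1 Reduction to a continuous convex optimization problem

Fix an *anchor* $x^\circ\in\mathcal X$. Extend $f$ to $\mathbb Z^d$ by $\bar f(x):=\min_{z\in\mathcal X}\{f(z)+L\|x-z\|_1\}$. For $x\in\mathbb Z^V$ define $h(x):=\bar f\big(x^\circ+(x_{10},\dots,x_{d0})\big)-f^*$. The Lovász extension of $h$ is

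$$h(x):=\int_0^1h(\lfloor x+\theta\mathbf 1\rfloor)\,d\theta,\qquad x\in\mathbb R^V. \tag{1}$$

It is convex and nonnegative (Appendix B). In these coordinates the feasible region is

$$K:=\{x\in\mathbb R^V:\ 1\le x_i^\circ+x_{i0}\le N\text{ for all }i\in[d]\}.$$

We have $0\in K$, and $|x_{ik}|\le2N$ on $K$. If $x\in K$, then $\lfloor x+\theta\mathbf 1\rfloor\in K$. We identify integer points of $K$ with the corresponding points of $\mathcal X$. Only such points are evaluated, and $\bar f$ is used only in the analysis.

The following theorem is the structural basis of the algorithm. It says that a distribution on good points yields a whole polytope of good points.

**Theorem 1.** *Suppose that Assumptions 1 and 3 hold. Let $u$ be a finitely supported random point of $K$, and suppose that $\rho_{ik}:=\mathbb E|u_{ik}|\ge\epsilon/(8L)$ for all $i\ne k$. If $z\in\mathbb R^V$ satisfies $|z_{ik}|\le\rho_{ik}$ for all $i,k$, then*
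$$p:=\frac{\mathbb Eu}{4}+\frac{z}{8\ell^3}\in K\qquad\text{and}\qquad h(p)\le2h(0)+\mathbb Eh(u)+\epsilon .$$

We construct the vectors $z$ from the following partitions of unity.

**Lemma 1.** *For every metric $\rho$ on $V$ and every $s>0$, one can compute a family $\mathcal U$ of subsets of $V$ and functions $\pi_U\ge0$, supported on $U\in\mathcal U$, such that:*

1. *every $U$ has diameter at most $\ell s$, and every point lies in at most $\ell$ sets;*
2. *$\sum_U\pi_U(i)=1$ and $\sum_U|\pi_U(i)-\pi_U(k)|\le\ell\rho_{ik}/s$ for all $i,k$.*

### 3.2 Algorithm and complexity analysis

Define the scales $s_j:=2^j\epsilon/(16L\ell)$. Let $J\le\ell$ be the least index with $s_J\ge2N$. With $C_1$ sufficiently large, set

$$\alpha:=\frac1{101},\quad \gamma:=\frac{\alpha}{16\ell^6},\quad \bar S:=40n\ell^4,\quad \eta:=\frac{\epsilon}{C_1n\ell^{21}(\sigma^2+L\epsilon)},\quad T:=\left\lceil\frac{200n\ell^3D}{\eta\epsilon}\right\rceil,$$

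$$\psi_j(v):=v\operatorname{arsinh}(v/s_j)-\sqrt{v^2+s_j^2}+s_j .$$

Round $t$ produces a point $x^t\in K$, a truncation factor $a_t\in(0,1]$ and an estimate $\hat g^t$. It consists of the four steps below. We omit the index $t$ where possible.

**Step 1: history.** Let $u'$ be the random point that equals

- $x^\tau$ with probability $a_\tau/(2T)$, for each $\tau<t$;
- a uniformly random vertex of a fixed unit cube of $\mathcal X$ containing the anchor, with probability $\epsilon/(2L)$;
- $0$ otherwise.

Put $r_{ik}^t:=\mathbb E|u'_{ik}|$. This metric is nondecreasing in $t$ and is at least $\epsilon/(4L)$ for $i\neq k$.

Let $\nu_i^0$ be the unit mass at $i$. For $1\le j\le J$, let $\nu^j_i$ be the probability vector with $\nu_i^j(k)\propto\exp(-r_{ik}/(\ell s_j))$. For $0\le j<J$, define

$$w^{j,t}_{ik}:=\nu^j_i(k)+\nu^{j+1}_i(k),\qquad W^{j,t}_{ik}:=\max_{\tau\le t}w^{j,\tau}_{ik},\qquad \Psi_t(x):=\sum_{j,i,k}W^{j,t}_{ik}\psi_j(x_{ik}).$$

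**Step 2: iterate and truncation.** Compute

$$y^t\in\operatorname*{arg\,min}_{y\in K,\ y_0=0}\Big\{\eta\sum_{\tau<t}a_\tau\langle\hat g^\tau,y\rangle+\Psi_t(y)\Big\},\qquad x^t:=\frac{(1-\alpha)y^t+(\alpha/8)\,\mathbb Eu'}{1-\alpha/8}.$$

The point $x^t$ is a convex combination of $y^t$, $\mathbb Eu'$ and $0$, so it lies in $K$. Define

$$S_i^j:=\sum_kw^j_{ik}\Big(1+\frac{|y^t_{ik}|}{s_j}\Big),\quad S^j:=\sum_iS^j_i,\quad S_t:=\sum_jS^j,\quad a_t:=\min\{1,\bar S/S_t\}.$$

Let $u$ equal $x^t$ or $u'$ with probability $1/2$ each, and put $\rho_{ik}:=\mathbb E|u_{ik}|=(|x^t_{ik}|+r_{ik})/2$. By construction,

$$x^t=(1-\alpha)y^t+\alpha\,\mathbb Eu/4. \tag{2}$$

**Step 3: perturbation.** For $j<J$, obtain $\mathcal U_j$ from Lemma 1 with metric $\rho$ and scale $s_j$. Let $\mathcal U_J:=\{V\}$ with $\pi_V\equiv1$. For $U\in\mathcal U_j$, fix some $i\in U$ and set $\nu_U:=\nu_i^j$.

Let $\mathcal A_j$ be the set of pairs $A=(U,U')\in\mathcal U_j\times\mathcal U_{j+1}$ with $U\cap U'\neq\emptyset$. For each pair choose an *owner* $o(A)\in U\cap U'$, and put $\pi_A:=\pi_U\pi_{U'}$ and $\mu_A:=\nu_U-\nu_{U'}$.

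Draw independent variables $\Lambda_A$ with density $e^{-|\lambda|}/2$, and let $\bar\Lambda_A$ be $\Lambda_A$ clipped to $[-\ell,\ell]$. Set

$$X:=x^t+\gamma\sum_{j<J}s_j\sum_{A\in\mathcal A_j}\bar\Lambda_A\pi_A .$$

Let $X^j$ be the same vector with the terms of level $j$ removed.

**Step 4: evaluation.** Define the windows

$$I_i^j:=\{\theta\in[0,1):\operatorname{dist}(X^j_i+\theta,\mathbb Z)\le4\ell s_j\}.$$

Each has measure $\omega_j:=\min\{1,8\ell s_j\}$. For each $j<J$, draw $\theta_j$ from the density

$$q_j(\theta):=\frac1{\omega_jS^j}\sum_iS^j_i\,\mathbb 1\{\theta\in I^j_i\}.$$

Let $Y_j$ be an evaluation at $\lfloor X+\theta_j\mathbf 1\rfloor$ minus an evaluation at $\lfloor X^j+\theta_j\mathbf 1\rfloor$. Finally, set

$$\hat g^t:=\sum_{j<J}\sum_{A\in\mathcal A_j}\beta_A\mu_A,\qquad \beta_A:=\frac{Y_j\operatorname{sign}(\Lambda_A)\,\mathbb 1\{\theta_j\in I^j_{o(A)}\}}{\gamma s_j\,q_j(\theta_j)} .$$

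---

**Algorithm 1** Improvement of the anchor

**Input:** Anchor $x^\circ$ and parameters $\epsilon,\sigma,L,D$.

1. Carry out Steps 1–4 for $t=1,\dots,T$.
2. Set $\bar x\leftarrow\sum_ta_tx^t/\sum_ta_t$.
3. Return $\lfloor\bar x+\theta\mathbf 1\rfloor$, with $\theta$ uniform on $[0,1)$.

---

A *run* starts from any point of $\mathcal X$ and calls Algorithm 1 with precision $\epsilon/100$ a total of $\lceil\log_4(200NL/\epsilon)\rceil$ times. Each output serves as the next anchor.

---

**Algorithm 2** Selection with the PAC guarantee

**Input:** Parameters $\epsilon,\delta,\sigma,L,D$.

1. Set $m\leftarrow\lceil6\log(3/\delta)\rceil$ and perform $m$ independent runs.
2. Estimate the value of each output to within $\epsilon/10$ with probability $0.9$. Let $\hat v$ be the median estimate.
3. Perform up to $m$ further runs. Estimate the value of each output to within $\epsilon/10$ with probability $1-\delta/(3m)$.
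4. Stop at the first of these outputs whose estimate is at most $\hat v+3\epsilon/10$, and return it. If there is none, return the last output.

---

**Theorem 2.** *Suppose that Assumptions 1–4 hold, $0<\epsilon\le L$ and $\delta\in(0,1)$. Then Algorithm 2 is $(\epsilon,\delta)$-PAC, and its computational complexity is*

$$O\left[d^2D\left(\frac{\sigma^2}{\epsilon^2}+\frac L\epsilon\right)\ell^{26}\log\frac2\delta\right].$$

We have not optimized the power of $\ell$. Besides its evaluations, a round needs polynomially many operations in $d$ and $\ell$, and one explicit smooth convex minimization over a box, which we take to be solved exactly.

**Corollary 1.** *Suppose that Assumptions 1–3 hold.*

*(a) If $\epsilon\le L$, the $(\epsilon,\delta)$-PAC guarantee is achievable with complexity $\tilde O[d^2N(\sigma^2/\epsilon^2+L/\epsilon)\log(2/\delta)]$.*

*(b) Suppose that the minimizer is unique and every other point has value at least $f^*+c$, for a known $c>0$. Then the minimizer can be found with probability $1-\delta$ and complexity $\tilde O[d^2(\sigma^2/c^2+L/c)\log(2/\delta)]$.*

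*(c) If $2L\le\epsilon\le NL$, the $(\epsilon,\delta)$-PAC guarantee is achievable with complexity $\tilde O[d^2(NL/\epsilon)(1+\sigma^2/\epsilon^2)\log(2/\delta)]$.*

Under the normalization $NL=\sigma=1$, parts (a) and (c) give $\tilde O(d^2\min\{N,1/\epsilon\}/\epsilon^2)$ at fixed confidence. For general convex functions on a cube, order $d^2\min\{\sqrt d,1/\epsilon^2\}/\epsilon^2$ evaluations are necessary (Rajaraman & Han, 2026; Obozov et al., 2026). Hence convexity of the extension alone cannot give our bound.

## 4 Lower Bounds

In the usual linear hard instances, each coordinate contributes about $\epsilon/d$ to the objective, so their gap is far smaller than $\epsilon$. We add two matroid rank functions that create a gap and are nearly undetectable.

**Theorem 3.** *Let $\kappa:=\lceil8\log_2(dN)\rceil$. Suppose that $d\ge8\kappa$, $\sigma>0$ and $L\ge10\kappa c$. Consider any algorithm that finds the minimizer with probability at least $2/3$ on all instances satisfying Assumptions 1–3 and the gap condition of Corollary 1(b). Its computational complexity is at least*
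$$\frac{d^2\sigma^2}{256\,\kappa^4c^2}.$$

In this range, Corollary 1(b) is thus optimal up to logarithmic factors for fixed $\delta\le1/3$ and $\sigma^2\ge Lc$. Taking $c=\epsilon$ gives the same lower bound for the problem without a gap.

## 5 Conclusions

Noisy $L^\natural$-convex minimization can be carried out with a number of evaluations that is nearly quadratic in the dimension and nearly linear in the scale. With a known gap and dominant noise, its fixed-confidence complexity is $d^2\sigma^2/c^2$ up to logarithmic factors. Whether the factor $N$ can be made polylogarithmic without a gap, while keeping the quadratic dependence on $d$, is left open.

# A Literature Review

Hazan & Kale (2012) estimated subgradients of the Lovász extension from single evaluations. For bounded submodular functions, Ito (2019) proved an upper bound of order $d^3/\epsilon^2$ and a lower bound of order $d^2/\epsilon^2$. Zhang et al. (2020, 2021) treated general $N$ with subgradient and localization methods, and proved a lower bound of order $d\epsilon^{-2}\log(1/\delta)$. Their 2021 paper also uses restarts to exploit a known gap, as we do.

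General convex methods apply to the Lovász extension through random rounding. Fokkema et al. (2024) obtain cubic dependence on $d$, and Obozov et al. (2026) lower the exponent to $2+1/\sqrt2$. Rajaraman & Han (2026) show that it cannot go below $5/2$ at high precision on the ball, and Obozov et al. (2026) extend this to every convex body.

Several of our tools are borrowed.

- Lemma 3 is the standard Slepian–Sudakov–Fernique interpolation; see Vitale (2000) and Müller (2001).
- Theorem 1 was suggested by Razborov's (1992) theorem that a submodular complexity measure which is small on literals is small on all Boolean functions. The harmonic weights in its proof are a form of precision sampling (Andoni et al., 2011).
- Lemma 1 uses the sparse covers of Awerbuch & Peleg (1990).
- The function $\psi_j$ is the hyperbolic entropy of Ghai et al. (2020).
- Gradient estimation by smoothing follows Flaxman et al. (2005). Mixing the iterate with a random reference point resembles the kernel of Bubeck et al. (2017).

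# B Preliminaries on $L^\natural$-convex functions

We use two facts from Murota (2003, Chapter 7). If $g$ is $L^\natural$-convex on $\mathbb Z^d$, then $x\mapsto g(x_{10},\dots,x_{d0})$ is submodular on $\mathbb Z^V$, and conversely. Moreover, the extension (1) of this function is convex.

**Lemma 2.** *The function $h$ is convex, Lipschitz and submodular on $\mathbb R^V$. It is invariant under adding multiples of $\mathbf 1$, and it equals $f-f^*$ at the integer points of $K$. Furthermore,*
$$0\le h(x)\le dL\big(N+\max_i|x_{i0}|\big). \tag{3}$$

*Proof.* Assumption 3 gives $\bar f=f$ on $\mathcal X$. The function $(x,z)\mapsto f(z)+L\|x-z\|_1$ is discretely midpoint convex, and this property survives minimization over $z$. So $\bar f$ is $L^\natural$-convex and $h$ is convex.

Floors commute with coordinatewise maxima and minima, so (1) preserves submodularity. The integrand in (1) has period one in $\theta$, which gives the invariance. The bound (3) follows from $f^*\le\bar f(x)\le f^*+L\|x-x^*\|_1$. Finally, a convex function of linear growth is Lipschitz. $\square$

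**Lemma 3.** *Let $Z,Z'$ be centered Gaussian vectors with $\mathbb EZ_{ik}^2\le\mathbb E(Z'_{ik})^2$ for all $i,k$. Then $\mathbb Eh(x+Z)\le\mathbb Eh(x+Z')$ for every $x$.*

*Proof.* After convolution with a narrow Gaussian, we may assume that $h$ is smooth with bounded Hessian. Submodularity gives $\partial_i\partial_kh\le0$ for $i\ne k$, and invariance makes every row of the Hessian sum to zero. Take $Z,Z'$ independent and put $Z^\lambda:=\sqrt{1-\lambda}\,Z+\sqrt\lambda\,Z'$. Gaussian integration by parts gives

$$\frac{d}{d\lambda}\mathbb Eh(x+Z^\lambda)=-\frac12\sum_{i<k}\mathbb E[\partial_i\partial_kh(x+Z^\lambda)]\,\big(\mathbb E(Z'_{ik})^2-\mathbb EZ_{ik}^2\big)\ge0.\qquad\square$$

# C Proofs in Section 3

## C.1 Proof of Theorem 1

Since $|z_{i0}|\le\mathbb E|u_{i0}|$, we have $-\frac12\mathbb E(u_{i0})_-\le p_{i0}\le\frac12\mathbb E(u_{i0})_+$. Hence $p\in K$.

Let $M:=\lceil16NL\ell/\epsilon\rceil$ and $H:=\sum_{m\le M}1/m\le\ell$. Take independent copies $u^1,\dots,u^M$ of $u$ and independent standard Gaussians $g,g_1,\dots,g_M$. Define

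$$b:=\frac1{4H}\sum_{m\le M}\frac{u^m}{m},\qquad Z':=\frac1{4H\ell}\sum_{m\le M}\frac{g_mu^m}{m},\qquad Z:=\sqrt{\frac\pi2}\,\frac{gz}{8\ell^3}.$$

Let $\mathcal E$ be the event that $\max_m|u^m_{ik}|/m\ge\rho_{ik}/\ell$ for all $i\neq k$. For a fixed pair, the variable $R:=\ell|u_{ik}|/\rho_{ik}$ has mean $\ell$ and is at most $M$. The pair therefore violates the condition with probability

$$\prod_{m\le M}\big(1-\mathbb P[R\ge m]\big)\le e^{-\mathbb E\lfloor R\rfloor}\le e^{1-\ell}.$$

Thus $\mathbb P[\mathcal E^c]\le n^2e^{1-\ell}$.

Fix $u^1,\dots,u^M$ in $\mathcal E$, and let $\mathbb E_g$ denote expectation over the Gaussians. Then
$$\mathbb E_g(Z'_{ik})^2\ge\big(\rho_{ik}/(4\ell^3)\big)^2\ge\mathbb E_gZ_{ik}^2.$$
Since $\mathbb E[g\mid g>0]=\sqrt{2/\pi}$ and $h\ge0$, Jensen's inequality and Lemma 3 give

$$h\Big(b+\frac z{8\ell^3}\Big)\le2\,\mathbb E_gh(b+Z)\le2\,\mathbb E_gh(b+Z').$$

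Put $g^*:=\max_m|g_m|$. If $g^*\le\ell$, then $b+Z'$ is a convex combination of $0$ and the points $u^m$, and $u^m$ has weight at most $1/(2Hm)$. In that case

$$h(b+Z')\le h(0)+\sum_m\frac{h(u^m)}{2Hm}.$$

In all cases, (3) gives $h(b+Z')\le dLN(2+g^*)$ and $h(b+z/(8\ell^3))\le3dLN$. Also $\mathbb E[(2+g^*)\mathbb 1\{g^*>\ell\}]\le3Me^{-\ell^2/2}$.

Finally $\mathbb Eb=\mathbb Eu/4$, so another application of Jensen's inequality yields

$$h(p)\le2h(0)+\mathbb Eh(u)+6dLNMe^{-\ell^2/2}+3dLNn^2e^{1-\ell}.$$

By the choice of $\ell$, the last two terms sum to at most $\epsilon$. $\square$

## C.2 Proof of Lemma 1

We partition $V$ into *cores* in phases. At the start of a phase, let $P$ be the set of points not yet in a core. While $P\ne\emptyset$, pick $i\in P$ and the least integer $m\ge0$ for which the closed balls satisfy

$$|B(i,2(m+1)s)\cap P|\le2\,|B(i,2ms)\cap P|.$$

Necessarily $m\le\log_2n$. Declare $B(i,2ms)\cap P$ a core and delete $B(i,2(m+1)s)$ from $P$.

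Each phase places at least half of the remaining points in cores, so there are at most $\log_2n+1\le\ell/4$ phases. Cores from the same phase are more than $2s$ apart.

Let $\mathcal U$ consist of the closed $s$-neighborhoods of the cores. Their diameters are at most $(4\log_2n+2)s\le\ell s$, and each point lies in at most $\ell/4$ of them.

Put $b_U(i):=(1-\rho(i,\text{core of }U)/s)_+$. Then $\sum_Ub_U(i)\ge1$ and $\sum_U|b_U(i)-b_U(k)|\le\ell\rho_{ik}/(2s)$. Setting $\pi_U(i):=b_U(i)/\sum_{U'}b_{U'}(i)$ at most doubles the latter bound. $\square$

## C.3 Proof of Theorem 2

We first analyze one call of Algorithm 1. Let $\Delta:=h(0)$. Let $v^*\in K$ represent the minimizer that Assumption 4 provides for the anchor, so that $h(v^*)=0$ and $|v^*_{ik}|\le2D(1+\Delta/\epsilon)$.

Write $\mathbb E_t$ for expectation conditional on the rounds before $t$. Those rounds determine all quantities in Steps 1 and 2. Put

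$$\bar h_t:=\mathbb E_th(X),\qquad m_t:=3\Delta+2\epsilon+\bar h_t+\frac1T\sum_{\tau<t}a_\tau\bar h_\tau .$$

The variables $\bar\Lambda_A$ are independent and centered, so Jensen's inequality gives

$$h(x^t)\le\bar h_t,\qquad \mathbb E_th(X^j)\le\bar h_t. \tag{4}$$

The first lemma bounds the bias of the estimator.

**Lemma 4.** *All evaluated points are feasible, and $\mathbb E_t\langle\hat g^t,y^t-v^*\rangle\ge\bar h_t-(m_t+\epsilon)/100$.*

*Proof.* **Step 1.** Write $X=x^t+\alpha z/(8\ell^3)$, where
$$z=\sum_{j<J}\frac{s_j}{2\ell^3}\sum_{A\in\mathcal A_j}\bar\Lambda_A\pi_A.$$
Lemma 1 gives $\sum_{A\in\mathcal A_j}|\pi_A(i)-\pi_A(k)|\le2\ell\rho_{ik}/s_j$. Since $|\bar\Lambda_A|\le\ell$ and $J\le\ell$, we get $|z_{ik}|\le\rho_{ik}$.

By (2), $X=(1-\alpha)y^t+\alpha p$ with $p$ as in Theorem 1. Hence $X\in K$, and the same argument gives $X^j\in K$. The cube vertices in the definition of $u'$ have value at most $\Delta+L$. Theorem 1 and (4) therefore give $h(p)\le m_t$.

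Let $G$ be a measurably chosen subgradient of $h$ at $X$. Since $X-y^t=(p-X)/100$,

$$\langle G,y^t-v^*\rangle=\langle G,X-v^*\rangle-\frac{\langle G,p-X\rangle}{100}\ge h(X)-\frac{m_t}{100}. \tag{5}$$

**Step 2.** For $v\in\mathbb R^V$, put $P_jv:=\sum_{U\in\mathcal U_j}\langle\nu_U,v\rangle\pi_U$. The sets in $\mathcal U_0$ are singletons because $\ell s_0<\epsilon/(8L)$, so $P_0v=v$. The vector $P_Jv$ is a multiple of $\mathbf 1$. Moreover,
$$\sum_{A\in\mathcal A_j}\langle\mu_A,v\rangle\pi_A=P_jv-P_{j+1}v.$$
Invariance of $h$ gives $\langle G,\mathbf 1\rangle=0$. Summing over $j$, we obtain

$$\langle G,v\rangle=\sum_{j<J}\sum_{A\in\mathcal A_j}\langle G,\pi_A\rangle\langle\mu_A,v\rangle. \tag{6}$$

**Step 3.** Fix $A\in\mathcal A_j$ with owner $i$. Let
$$\bar Y_j(\theta):=h(\lfloor X+\theta\mathbf 1\rfloor)-h(\lfloor X^j+\theta\mathbf 1\rfloor).$$
Averaging over the evaluation noise and $\theta_j$ gives

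$$\gamma s_j\,\mathbb E_t\beta_A=\mathbb E_t\Big[\operatorname{sign}(\Lambda_A)\int_{I^j_i}\bar Y_j(\theta)\,d\theta\Big].$$

For $k$ in the support of $\pi_A$, we have $|X^j_{ki}|\le|x^t_{ki}|+\rho_{ki}\le3\rho_{ki}\le3\ell s_j$. Also $|X_k-X_k^j|\le s_j$. Thus, for $\theta\notin I^j_i$, we have $\lfloor X_k+\theta\rfloor=\lfloor X^j_i+\theta\rfloor$ whatever the value of $\Lambda_A$.

It follows that the integral of $\bar Y_j$ over the complement of $I_i^j$ does not depend on $\Lambda_A$. Neither does $h(X^j)$. Since $\operatorname{sign}(\Lambda_A)$ is centered, (1) gives

$$\gamma s_j\,\mathbb E_t\beta_A=\mathbb E_t[\operatorname{sign}(\Lambda_A)h(X)]=\gamma s_j\,\mathbb E_t\big[\langle G,\pi_A\rangle\mathbb 1\{|\Lambda_A|<\ell\}\big].$$

The second equality is integration by parts against the Laplace density. It uses the fact that a convex function restricted to a line is differentiable almost everywhere, with derivative given by any subgradient.

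There are at most $n\ell^3$ pairs $A$. By (3), $|\langle G,\pi_A\rangle|\le\max_\pm h(X\pm\pi_A)\le3dLN$. Also $|\langle\mu_A,y^t-v^*\rangle|\le4N$. Comparing with (6),

$$\big|\mathbb E_t\langle\hat g^t-G,\,y^t-v^*\rangle\big|\le12n^2\ell^3LN^2e^{-\ell}\le\epsilon/100.$$

Together with (5), this proves the lemma. $\square$

The next lemma holds on every sample path. It says that the regularizer has nearly linear total weight and that at most half of the rounds are truncated.

**Lemma 5.** *We have $\sum_{j,i,k}W^{j,T}_{ik}\le n\ell^2$ and $\sum_ta_t\ge T/2$.*

*Proof.* Fix $i$ and $j\ge1$. The numerators $\exp(-r^t_{ik}/(\ell s_j))$ are nonincreasing in $t$, and their sum over $k$ lies in $[1,n]$. Split the rounds into at most $\log_2n+1$ intervals on which this sum changes by a factor of at most two. Within an interval, $\nu_i^j$ is at most twice its initial value. Hence $\sum_k\max_t\nu^{j}_i(k)\le2(\log_2n+1)\le\ell/2$. This also holds for $j=0$, and the first claim follows.

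Call a triple $(j,i,k)$ *live* in round $t$ if $r^t_{ik}\le2\ell^2s_j$. Any other triple has $w^j_{ik}\le2e^{-\ell}$, so the triples that are not live contribute at most $1$ in total to $S_t$.

Call round $t$ *exceptional* if some live triple has $r^{t+1}_{ik}>2\ell^2s_j$. Each triple causes at most one such round, so there are at most $n^2\ell\le T/4$ of them.

By (2), $|y^t_{ik}|\le3\rho_{ik}=\frac32(|x^t_{ik}|+r^t_{ik})$. By definition, $a_t|x^t_{ik}|=2T(r^{t+1}_{ik}-r^t_{ik})$. Summing over the non-exceptional rounds in which a given triple is live, we get

$$\sum_t\frac{a_t|y^t_{ik}|}{s_j}\le\frac32\,(2T+T)\,2\ell^2=9\ell^2T.$$

The sum of $a_tS_t$ over all non-exceptional rounds is therefore at most
$$T+n\ell^2(1+9\ell^2)T\le10n\ell^4T=\bar ST/4.$$
A round with $a_t<1$ has $a_tS_t=\bar S$, so at most $T/4$ non-exceptional rounds are truncated. At least $T/2$ rounds thus have $a_t=1$. $\square$

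Let $\mathcal B_t$ be the Bregman divergence of $\Psi_t$, and define

$$R_t:=\sup_x\big\{a_t\langle\hat g^t,y^t-x\rangle-\eta^{-1}\mathcal B_t(x,y^t)\big\}.$$

**Lemma 6.** *We have $\mathbb E_tR_t\le a_t(\epsilon+\bar h_t)/100$.*

*Proof.* The entries of each $\mu_A$ sum to zero. Hence
$$\langle\hat g^t,v\rangle=\sum_{j,i,k}\phi^j_{ik}v_{ki},\qquad \phi^j_{ik}:=\sum_{A\in\mathcal A_j:\,o(A)=i}\beta_A\mu_A(k).$$

Since $r\le2\rho$, a set $U\in\mathcal U_j$ has $r$-diameter at most $2\ell s_j$. Thus $\nu_U\le e^4\nu^j_i$ for every $i\in U$. Each point owns at most $\ell^2$ pairs of each level. With $\Gamma:=e^4\ell^2/\gamma=O(\ell^8)$, it follows that

$$|\phi^j_{ik}|\le w^j_{ik}B_j\,\mathbb 1\{\theta_j\in I^j_i\},\qquad B_j:=\frac{\Gamma|Y_j|}{s_jq_j(\theta_j)}. \tag{7}$$

The conjugate of $\psi_j$ is $\lambda\mapsto s_j(\cosh\lambda-1)$, and $s_j\cosh\psi_j'(v)=\sqrt{s_j^2+v^2}$. Taylor's formula for the conjugate therefore gives, for all real $\lambda,v,v'$,

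$$\lambda(v-v')-\big[\psi_j(v')-\psi_j(v)-\psi_j'(v)(v'-v)\big]\le\lambda^2e^{|\lambda|}(s_j+|v|).$$

Apply this to each triple with $\lambda=\eta a_t\phi^j_{ik}/W^j_{ik}$, and put $\chi_j:=\omega_j/s_j=\min\{1/s_j,8\ell\}$. Using (7), $w\le W$ and the definition of $q_j$,

$$R_t\le\eta a_t^2\sum_jB_j^2e^{\eta a_tB_j}s_j\sum_iS_i^j\,\mathbb 1\{\theta_j\in I^j_i\}=\eta a_t^2\Gamma^2\sum_jS^j\,\frac{\chi_jY_j^2e^{\eta a_tB_j}}{q_j(\theta_j)}. \tag{8}$$

Write $Y_j=\bar Y_j(\theta_j)+\zeta_j$, where $\zeta_j$ is conditionally sub-Gaussian with parameter $2\sigma^2$. The two evaluated points are within $\ell_\infty$-distance $2(s_j+1)$ of each other in $\mathcal X$. Hence $\chi_j|\bar Y_j|\le18\ell L$.

Since $S_i^j\ge1$, we have $q_j(\theta_j)\ge1/(\omega_jS^j)$ almost surely. Together with $a_tS^j\le\bar S$, this gives

$$\eta a_tB_j\le\eta\Gamma\bar S\ell\,(18L+8|\zeta_j|).$$

The choice of $\eta$ and the inequality $\epsilon\le L$ ensure that $\eta\Gamma\bar S\ell\max\{L,\sigma\}\le1$. So, given $X$, $X^j$ and $\theta_j$, the mean of $Y_j^2e^{\eta a_tB_j}$ is at most $C(\sigma^2+\bar Y_j(\theta_j)^2)$.

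Averaging over $\theta_j$ cancels the factor $1/q_j$ in (8). Because $h\ge0$, we also have

$$\chi_j\int_0^1\bar Y_j^2\,d\theta\le18\ell L\int_0^1|\bar Y_j|\,d\theta\le18\ell L\big(h(X)+h(X^j)\big).$$

Now (4), (8) and $a_tS_t\le\bar S$ yield
$$\mathbb E_tR_t\le C\eta a_t\Gamma^2\bar S\ell\,(\sigma^2+L\bar h_t).$$
Since $\Gamma^2\bar S\ell=O(n\ell^{21})$, the claim follows for sufficiently large $C_1$. $\square$

**Lemma 7.** *The output of Algorithm 1 has expected sub-optimality at most $(\Delta+\epsilon)/4$.*

*Proof.* Let $\Phi_t$ be the objective minimized by $y^t$. Define $\Phi_{T+1}$ and $y^{T+1}$ in the same way, with $\Psi_{T+1}:=\Psi_T$. The inequality $\Psi_{t+1}\ge\Psi_t$ and the optimality of $y^t$ give

$$\Phi_{t+1}(y^{t+1})\ge\Phi_t(y^t)+\mathcal B_t(y^{t+1},y^t)+\eta a_t\langle\hat g^t,y^{t+1}\rangle\ge\Phi_t(y^t)+\eta a_t\langle\hat g^t,y^t\rangle-\eta R_t.$$

Sum over $t$, and use $\Phi_1(y^1)\ge0$ and $\Phi_{T+1}(y^{T+1})\le\Phi_{T+1}(v^*)$. This yields

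$$\sum_ta_t\langle\hat g^t,y^t-v^*\rangle\le\frac{\Psi_T(v^*)}\eta+\sum_tR_t. \tag{9}$$

For $|v|\le2N$ we have $\psi_j(v)\le\ell|v|$. By Lemma 5 and the choice of $T$,

$$\frac{\Psi_T(v^*)}{\eta}\le\frac{2n\ell^3D(1+\Delta/\epsilon)}\eta\le\frac{T(\epsilon+\Delta)}{100}.$$

Put $\Sigma:=\sum_ta_t\bar h_t$. Then $\sum_ta_tm_t\le T(3\Delta+2\epsilon)+2\Sigma$. Taking expectations in (9) and applying Lemmas 4 and 6, we obtain

$$0.97\,\mathbb E\Sigma\le T(0.04\Delta+0.05\epsilon).$$

Convexity, (4) and Lemma 5 give $h(\bar x)\le2\Sigma/T$. By (1), the final rounding preserves the expected value. $\square$

*Proof of Theorem 2.* Assumption 4 remains true with $\epsilon':=\epsilon/100$ in place of $\epsilon$, and this replacement changes $\ell$ by at most a constant factor. A run starts with sub-optimality at most $NL$. By Lemma 7, it ends with expected sub-optimality at most $\epsilon'/2+\epsilon'/3<\epsilon'$. Call its output *good* if the sub-optimality is at most $\epsilon/10$. By Markov's inequality, this has probability at least $0.9$.

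Each estimate in line 2 of Algorithm 2 lies in $[f^*-\epsilon/10,\,f^*+\epsilon/5]$ with probability at least $0.8$. By Hoeffding's inequality, $\hat v$ lies in this interval except with probability $e^{-0.18m}\le\delta/3$. All estimates in line 3 are accurate except with probability $\delta/3$. At least one of the $m$ potential outputs in line 3 is good except with probability $10^{-m}\le\delta/3$.

On these three events, a good output passes the test in line 4, and any output that passes has sub-optimality at most $0.6\epsilon$. This proves the PAC guarantee.

A run makes $O(\ell)$ calls of $T$ rounds, with at most $2\ell$ evaluations per round. Its cost is therefore $O[d^2D(\sigma^2/\epsilon^2+L/\epsilon)\ell^{26}]$, and there are at most $2m$ runs. Line 2 costs $O[m(1+\sigma^2/\epsilon^2)]$. The expected number of estimates in line 3 is at most $10/9+m\delta=O(1)$, and each costs $O[1+\sigma^2\epsilon^{-2}\log(2/\delta)]$. Adding these costs gives the stated bound. $\square$

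## C.4 Proof of Corollary 1

For (a), take $D=N$.

For (b), Theorem 9 of Zhang et al. (2021) states that a gap $c$ implies $f(x)-f^*\ge c\|x-x^*\|_\infty$. Also $c\le L$. Apply Theorem 2 with $\epsilon=c$ and $D=1$.

For (c), let $b:=\lfloor\epsilon/(2L)\rfloor$ and restrict $f$ to $(\mathbf 1+b\mathbb Z^d)\cap\mathcal X$. This raises the minimum by at most $bL\le\epsilon/2$. The rescaled restriction is $L^\natural$-convex by the characterization in Appendix B. It has $O(NL/\epsilon)$ values per coordinate and Lipschitz constant at most $\epsilon/2$. Apply (a) with precision and Lipschitz bound both equal to $\epsilon/2$. $\square$

# D Proofs in Section 4

## D.1 Proof of Theorem 3

**Step 1: the instances.** For $S,B\subseteq[d]$, define

$$\operatorname{rk}_S(B):=\min\{|B|,\kappa\}-\mathbb 1\{B\subseteq S,\ |B|\ge\kappa\}.$$

This is the rank function of the laminar matroid whose independent sets have at most $\kappa$ elements, at most $\kappa-1$ of them in $S$. Hence
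$$\varphi_S(B):=\operatorname{rk}_S(B)+\operatorname{rk}_{S^c}(B^c)-\kappa$$
is submodular. Let $x^S$ equal $2$ on $S$ and $1$ elsewhere. Put $B_l(x):=\{i:x_i\ge l\}$, $b:=8\kappa c/d$ and

$$f_S(x):=c\sum_{l=2}^N\varphi_S(B_l(x))+b\,\|x-x^S\|_1.$$

The noise is Gaussian with variance $\sigma^2$.

Call $S$ *balanced* if $d/4\le|S|\le3d/4$. For balanced $S$,

$$\varphi_S(B)=\begin{cases}\min\{|B|,|B^c|\}&\text{if }\min\{|B|,|B^c|\}<\kappa,\\ \kappa-\mathbb 1\{B\subseteq S\}-\mathbb 1\{B\supseteq S\}&\text{otherwise.}\end{cases}$$

The sum over $l$ is then the positively homogeneous Lovász extension of $\varphi_S$, which is $L^\natural$-convex (Murota, 2003, Proposition 7.25). The other term is separable and convex, so $f_S$ is $L^\natural$-convex.

Since $0\le\varphi_S\le\kappa$, subadditivity shows that the extension changes by at most $2\kappa$ under a step of $\ell_\infty$-length one. Thus $f_S$ has Lipschitz constant at most $2\kappa c+bd=10\kappa c$.

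We have $f_S(x^S)=(\kappa-2)c$. For $x\ne x^S$ there are three cases.

- If $\min\{|B_2|,|B_2^c|\}<\kappa$, then $\|x-x^S\|_1\ge d/8$, so $f_S(x)\ge\kappa c$.
- Otherwise, if $B_2\ne S$, then $f_S(x)\ge c\,\varphi_S(B_2)\ge(\kappa-1)c$.
- If $B_2=S$, then $B_3$ is a nonempty proper subset of $[d]$, so $f_S(x)\ge(\kappa-2)c+c$.

Hence $x^S$ is the unique minimizer, with gap at least $c$.

**Step 2: a surrogate model.** Define $\tilde f_S$ by dropping the indicator from both rank functions. It depends on $S$ only through $b\|x-x^S\|_1$.

Let $A^+(x)$ and $A^-(x)$ index the $\kappa$ largest and the $\kappa$ smallest coordinates of $x$, with ties broken by index. Then $|f_S(x)-\tilde f_S(x)|\le2cN$, and the difference vanishes unless $A^+(x)\subseteq S$ or $A^-(x)\subseteq S^c$.

Draw $S$ uniformly from all subsets of $[d]$. Run the algorithm for $M:=\lfloor\sigma^2/(2b^2\kappa^2)\rfloor$ evaluations, adding dummy evaluations if it stops earlier. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $S$ and the transcript under the means $f_S$ and $\tilde f_S$, respectively. The transcript includes the algorithm's random seed. We claim that every $\kappa$-set $\hat A$ computed from the transcript satisfies

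$$\mathbb Q[\hat A\subseteq S]\le2^{-\kappa/2}\le(dN)^{-4}, \tag{10}$$

and that the same holds with $S^c$ in place of $S$.

Suppose that $S$ and $S'$ differ in at most $\kappa$ elements. Then $|\tilde f_S-\tilde f_{S'}|\le b\kappa$. Let $\mathbb Q_S$ be the law of the transcript given $S$, and put $\lambda:=\kappa/2$. Conditioning on one evaluation at a time gives

$$\mathbb E_{\mathbb Q_{S'}}\Big(\frac{d\mathbb Q_S}{d\mathbb Q_{S'}}\Big)^{\lambda}\le\exp\Big(\frac{\lambda^2Mb^2\kappa^2}{2\sigma^2}\Big)\le e^{\lambda^2/4}.$$

By Hölder's inequality, $\mathbb Q_S[E]\le e^{\kappa/8}\,\mathbb Q_{S'}[E]^{1-1/\lambda}$ for every event $E$ of the transcript.

For a fixed $\kappa$-set $A$, apply this with $E=\{\hat A=A\}$ and $S=S'\cup A$. Average over uniform $S'$, and then sum over the at most $d^\kappa$ sets $A$. Concavity of $t\mapsto t^{1-1/\lambda}$ gives

$$\mathbb Q[\hat A\subseteq S]\le2^{-\kappa}e^{\kappa/8}\sum_A\mathbb Q[\hat A=A]^{1-1/\lambda}\le2^{-\kappa}e^{\kappa/8}d^2\le2^{-\kappa/2}.$$

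This proves (10). For $S^c$, use $S=S'\setminus A$ instead.

**Step 3: conclusion.** By the chain rule and (10),

$$\mathrm{KL}(\mathbb Q,\mathbb P)\le M\cdot\frac{(2cN)^2}{2\sigma^2}\cdot2(dN)^{-4}\le(dN)^{-2}.$$

Let $\mathcal E$ be the event that $S$ is balanced and the algorithm returns $x^S$ within $M$ evaluations. On $\mathcal E$, the output $\hat x$ satisfies $A^+(\hat x)\subseteq S$. Thus (10) and Pinsker's inequality give

$$\mathbb P[\mathcal E]\le(dN)^{-4}+(dN)^{-1}<0.01.$$

On the other hand, $S$ is balanced with probability at least $1-2e^{-d/8}>0.99$. If the complexity were below $(M+1)/2$, Markov's inequality would give $\mathbb P[\mathcal E]\ge0.99\,(2/3-1/2)$, a contradiction. The complexity is therefore at least

$$\frac{M+1}2\ge\frac{d^2\sigma^2}{256\,\kappa^4c^2}.\qquad\square$$
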